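# The Price of Incentive Compatibility in Sequential Fair Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner rations a divisible resource among agents who arrive one at a time, privately know their demands, and lose $\alpha$ per unit received in excess. Suppose a minimum-fill-rate objective of $\theta<1$ is achievable when demands are observable. We ask how much of it survives incentive compatibility.

For independent demands and budgets that are large relative to any single demand, we determine the worst case exactly. Cap mechanisms guarantee nothing. Lotteries guarantee $\alpha\theta/(1+\alpha-\theta)$, with fill rates measured after the draw. Deterministic mechanisms that may allocate up to $\kappa=1+1/\alpha$ times the largest demand guarantee an explicit amount, asymptotic to $\kappa e^{-\kappa/\theta}$ as $\theta\to0$. If $\alpha<1$, this amount stays bounded away from one even as $\theta\to1$.

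For arbitrary budgets and correlated demands, with $\alpha$ fixed and $\theta\to0$, the worst case is $\exp(-\kappa/\theta+O(\log(1/\theta)))$ for deterministic mechanisms and $\Theta(\theta^2)$ for lotteries.

**Key words:** sequential fair allocation; price of incentive compatibility; lotteries; mechanism design without transfers

## 1. Introduction

Food banks and relief agencies commit supplies to one recipient before learning what later recipients need. A common goal is to keep the lowest fill rate, the fraction of a recipient's demand that is met, as high as possible (Lien et al. 2014, Manshadi et al. 2023). Good policies for this goal ration roughly in proportion to demand. They therefore reward exaggeration when demand is self-reported.

Salamat, Sinclair, and Iravani (2026) introduced a model of this conflict in which the only check on exaggeration is that excess supply is costly to its recipient. In their three-agent experiments, imposing incentive compatibility (IC) causes only a modest loss. Their theory concerns the structure and computation of deterministic mechanisms. It does not bound this loss or say whether randomization would help. This leads to our question:

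> *How much fairness must a planner give up to obtain truthful reports, and which mechanisms give up the least?*

### 1.1 Main Contributions

Let $\alpha$ be the overage penalty, let $\kappa=1+1/\alpha$, and suppose the first-best value is at least $\theta\in(0,1)$. We treat both the recursive ("forward") objective of Salamat et al. and the expected minimum fill rate ("ex-post").

- **The exact price in large markets.** For independent demands and large budgets, we find the worst-case value over all horizons and distributions (Theorem 1). It is $0$ for caps and $\alpha\theta/(1+\alpha-\theta)$ for lotteries. For deterministic mechanisms that may allocate up to $\kappa$ times the largest demand, it is the root $v\in(0,1)$ of
$$\frac{\kappa(1-v)}{\ln\big(1+\kappa(1-v)/v\big)}=\theta .$$
This root is exponentially small in $1/\theta$, and its behavior near $\theta=1$ changes at $\alpha=1$. For the ex-post objective, independence is not needed.

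- **Mechanisms that attain it.** We convert a first-best policy into an IC mechanism, with an error term that vanishes as the budget grows and does not depend on the horizon (Theorem 2). The deterministic version offers geometrically spaced package sizes. The randomized version delivers either the full report or a preannounced fraction of it.

- **Guarantees for every instance.** For any budget and any correlation, deterministic mechanisms achieve $\theta^2e^{-1-\kappa/\theta}/(\kappa+1)$ and lotteries achieve $\theta^2/(16\kappa)$. The exponent $\kappa/\theta$ and the order $\theta^2$ are both optimal (Theorem 3).

- **The role of sequential arrivals.** For the ex-post objective, with large budgets and allocations up to $\kappa$ times the largest demand, a deterministic mechanism that collects all reports first has a guarantee polynomial in $\theta$ (Theorem 4). In that setting, the exponential loss requires both determinism and sequential allocation.

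### 1.2 Related Work

**Sequential fair allocation.** Lien et al. (2014) introduced the problem with observable demands. Manshadi et al. (2023) gave tight guarantees under correlation, and our Theorem 3 adapts their analysis of target-fill-rate policies. Gao et al. (2026) proved concavity and equating properties of first-best policies, which underlie our Lemma 2.

The closest work is Salamat et al. (2026). They characterize deterministic IC rules as menus, give conditions for caps to be optimal with two stages, and show by example that a gap in the menu can help. We use their characterization. To our knowledge, no worst-case bound on the price of IC in their model was known.

**Rationing without transfers.** Proportional rationing invites order inflation (Lee et al. 1997, Cachon and Lariviere 1999), while the uniform rule, which acts as a cap under shortage, is strategy-proof (Sprumont 1991). Feige and Tennenholtz (2014) divide a homogeneous good by lottery, with guarantees on expected utility. Our guarantees concern realized fill rates. Cole et al. (2013) use discarded resources in place of payments, a role played here by over-delivery. Kováč and Mylovanov (2009) compare lotteries with menus in delegation problems.

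**Techniques.** Randomly shifted geometric sequences are a standard device in online algorithms (see Chrobak and Kenyon-Mathieu 2006). Theorem 4 borrows the use of Hamming codes in hat-guessing problems (Ebert et al. 2003). Aggarwal et al. (2005) connected such problems to truthful mechanisms.

## 2. Preliminaries

**Model primitives.** A planner with budget $B_1=B>0$ visits agents $1,\dots,n$. Their demands $d_i\in[0,1]$ have a known joint distribution, and $D=\sum_i d_i$. We do not assume densities.

At stage $i$ the planner announces a rule, which may depend on earlier reports and allocations. The rule maps a report $z\in[0,1]$ to a possibly random allocation $X(z)\in[0,B_i\wedge H]$. The agent reports, receives $x_i$, and leaves $B_{i+1}=B_i-x_i$.

The ceiling $H\in[1,\infty)$ is a fixed constant, which Salamat et al. set to $1$. All our impossibility results hold for every $H$. Where a guarantee needs $H\ge\kappa$, we say so. After a change of units, such a guarantee applies to their model whenever demands are at most $1/\kappa$.

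**Agent utility and incentive compatibility.** Fix $\alpha>0$ and $\kappa=1+1/\alpha$. An agent with demand $d$ has utility
$$u(x,d)=x\wedge d-\alpha(x-d)_+=(1+\alpha)(x\wedge d)-\alpha x.$$
A rule is IC if $\mathbb E\,u(X(d),d)\ge \mathbb E\,u(X(z),d)$ for all $d,z$. We consider three classes of mechanisms, $\mathrm{Cap}\subset\mathrm{Det}\subset\mathrm{Lot}$. After every history they use, respectively, a rule $X(z)=z\wedge C$, a deterministic IC rule, and an arbitrary IC rule.

**Planner's objective.** Agent $i$'s fill rate is $\beta_i=(x_i/d_i)\wedge1$, with $\beta_i=1$ if $d_i=0$. Let $\mathcal F_i$ be generated by the demands and realized allocations through stage $i$. For an adapted sequence $b=(b_i)$ in $[0,1]$, set
$$Y_n=b_n,\qquad Y_i=b_i\wedge\mathbb E[Y_{i+1}\mid\mathcal F_i].$$
The *forward* value of $b$ is $\mathbb EY_1$, and its *ex-post* value is $\mathbb E\min_ib_i$. We write $\mathrm{Val}(b)$ for whichever is in use. Statements that name neither apply to both.

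Let $V^{\mathcal C}$ be the supremum of $\mathrm{Val}(\beta)$ over a class $\mathcal C$. The first-best value $V^{\rm FB}=V^{\rm FB}(B)$ is the supremum over deterministic policies that observe each demand on arrival.

Call a random variable $Z\in[0,1]$ a *forward certificate* for $b$ if $\mathbb E[Z\mid\mathcal F_i]\le b_i$ for all $i$. Call it an *ex-post certificate* if $Z\le b_i$ for all $i$.

**Lemma 1.** *$\mathrm{Val}(b)$ is the maximum of $\mathbb EZ$ over certificates. Moreover:*

*(a) The forward value is at least the ex-post value, and at most $v+\Pr(\min_ib_i\ge v)$ for every $v\in[0,1]$.*

*(b) If $\psi:[0,1]\to[0,1]$ is continuous, convex and nondecreasing, then $\mathrm{Val}(\psi(b))\ge\psi(\mathrm{Val}(b))$.*

*(c) Every certificate for the fill rates of a feasible policy satisfies $\mathbb E[ZD]\le B$.*

*Proof.* The first claim is immediate for the ex-post value. For a forward certificate, backward induction gives $\mathbb E[Z\mid\mathcal F_i]\le Y_i$. Conversely, let $Z_1=Y_1$ and $Z_{i+1}=Z_iY_{i+1}/\mathbb E[Y_{i+1}\mid\mathcal F_i]$, with $0/0=0$. By induction this is a martingale with $Z_i\le Y_i$. So $Z_n$ is a certificate with mean $\mathbb EY_1$.

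For (a), every ex-post certificate is a forward certificate. If $\sigma$ is the first $i$ with $b_i<v$, then $\mathbb E[Z\mathbf 1_{\sigma=i}]\le v\Pr(\sigma=i)$. Sum over $i$ and use $Z\le1$ on the remaining event.

Part (b) is Jensen's inequality, applied at each step of the recursion in the forward case. For (c), $\mathbb E[Zd_i]\le\mathbb E[\beta_id_i]\le\mathbb Ex_i$. ∎

## 3. Characterizing the Cost of a Fill-Rate Guarantee

With observable demands, guaranteeing fill rate $v$ costs $v$ per unit of demand. We now find the worst-case cost under IC.

The logarithmic mean
$$\Lambda(a,b)=\frac{b-a}{\ln b-\ln a}=\int_0^1a^{1-s}b^s\,ds$$
is jointly concave. Put $w(v)=v+\kappa(1-v)=(1+\alpha-v)/\alpha$ and $h(v)=\Lambda(v,w(v))$. Define
$$c_{\rm Lot}(v)=\frac{(1+\alpha)v}{\alpha+v},\qquad c_{\rm Det}(v)=1\wedge h(v),\qquad c_1(v)=1\wedge\kappa\Lambda(v,1).$$
The function $c_1$ will be used when allocations cannot exceed one.

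Each of these functions is continuous and concave from $[0,1]$ to $[0,1]$, with $c(0)=0$ and $c(1)=1$. Each is therefore strictly increasing until it reaches $1$. Its inverse $\varphi(\theta)=\min\{v:c(v)\ge\theta\}$ is continuous, increasing and convex, with $c(\varphi(\theta))=\theta$. We denote the three inverses by $\varphi_{\rm Lot}$, $\varphi_{\rm Det}$ and $\varphi_1$.

**Proposition 1.** *For every $v\in[0,1]$, the conditions*
$$vd\le X(d)\le\kappa d\ \text{ surely},\qquad \mathbb EX(d)\le c(v)\,d\qquad\text{for all }d\in[0,1]$$
*can be met by each of the following:*

*(a) an IC lottery, with $c=c_{\rm Lot}$ and $X(d)\le d$;*

*(b) a randomly chosen deterministic IC rule, with $c=c_{\rm Det}$;*

*(c) a randomly chosen deterministic IC rule, with $c=c_1$ and $X(d)\le1$.*

*Proof.* If $v=0$, allocate nothing. If $c(v)=1$, allocate the report. Assume neither holds.

(a) On report $z$, deliver $z$ with probability $p=v/(\alpha+v)$ and $vz$ otherwise. Type $d$'s expected utility is concave in $z$. Its slope is positive for $z<d$ and equals $(1-p)v-\alpha p=0$ for $d<z<d/v$. Thus $z=d$ is optimal. The mean allocation is $(p+(1-p)v)d=c_{\rm Lot}(v)d$.

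(b) Write $w=w(v)$ and $r=w/v$. For $\rho>0$, let the agent choose from the *geometric menu*
$$\mathcal X_\rho=\{0\}\cup\{\rho r^k:k\in\mathbb Z\},$$
with ties broken downward. Choice from a menu is IC. The type indifferent between $a$ and $ra$ is $(a+\alpha ra)/(1+\alpha)=a/v$. Hence type $d>0$ takes the unique menu point in $[vd,wd)$.

Draw $\ln\rho$ uniformly on an interval of length $\ln r$. Then $\ln X(d)$ is uniform on $[\ln vd,\ln wd)$, so $\mathbb EX(d)=\Lambda(v,w)d$.

(c) Instead draw $\ln\rho$ uniformly on $[\ln v,0]$. The chosen point is the smallest one at least $vd$, so it is at most $\rho\le1$. Since $\ln(1/v)\le\ln r$, this is the draw in (b) conditioned on an event of probability $\ln(1/v)/\ln r$. Therefore
$$\mathbb EX(d)\le\frac{(w-v)d}{\ln(1/v)}=\kappa\Lambda(v,1)d.\qquad∎$$

In (a), any slightly larger $p$ makes truthful reporting strictly optimal.

The costs in (a) and (b) cannot be improved. Let $F_\eta$ have the continuous positive density proportional to $\max\{y,\eta\}^{-2}$ on $[0,1]$. Set $c_{\rm Cap}(v)=1$ for $v>0$.

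**Proposition 2.** *Let $\mathcal C\in\{\mathrm{Cap},\mathrm{Det},\mathrm{Lot}\}$, $v\in(0,1)$ and $\gamma<c_{\mathcal C}(v)$. There is $K<\infty$ such that, for all sufficiently small $\eta$ and $d\sim F_\eta$, every rule of class $\mathcal C$ satisfies*
$$\mathbb E\big[X(d)+K\mathbf 1_{X(d)<vd}\big]\ge\gamma\,\mathbb Ed .$$

*Proof.* Put $g(y)=\mathbb EX(y)/y$, $q(y)=\Pr(X(y)<vy)$ and $\ell=\ln(1/\eta)$. We find $\gamma'>\gamma$ and $K$, independent of $\eta$ and of the rule, such that for $\eta<v$,
$$\int_\eta^1(g+Kq)\,\frac{dy}{y}\ \ge\ \gamma'\ell-4\ln(1/v).\tag{1}$$
This suffices. If $A$ is the normalizing constant of the density, then the expectation in the proposition is at least $A$ times the left side of (1), while $\mathbb Ed=A(\ell+\tfrac12)$.

*Caps.* Under a cap $C$, we have $g+q\ge1$ outside $(C,C/v]$. So (1) holds with $K=\gamma'=1$.

*Lotteries.* Type $vy$ has truthful utility at most $\mathbb EX(vy)=vy\,g(vy)$. By reporting $y$, she obtains at least $(1+\alpha)vy(1-q(y))-\alpha y\,g(y)$. Thus IC implies
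$$\alpha g(y)+v\,g(vy)+(1+\alpha)v\,q(y)\ge(1+\alpha)v.$$
Integrate against $dy/y$ over $[\eta/v,1]$, substitute $y'=vy$ in the second term, and enlarge each domain on the left to $[\eta,1]$. Dividing by $\alpha+v$ gives (1) with $K=1$ and $\gamma'=c_{\rm Lot}(v)$.

*Deterministic rules.* Let $\mathcal X$ be the closure of the rule's range. We use Theorem 1 of Salamat et al. (2026), whose proof applies to any $H$. It says that types in $\mathcal X$ receive their demand, and types below or above all of $\mathcal X$ receive its nearest point. In a gap $(a,b)$ of $\mathcal X$, types below $\tau=(a+\alpha b)/(1+\alpha)$ receive $a$, and types above $\tau$ receive $b$.

Choose $v'\in(0,v)$ with $\gamma':=c_{\rm Det}(v')>\gamma$, and let $K=\ln(\kappa/v')/\ln(v/v')\ge1$. Split $[\eta,1]$ into three parts.

1. On $\mathcal X$ we have $g=1\ge\gamma'$.

2. For a gap $(a,b)\subseteq[\eta,1]$, put $s=a/\tau$, so that $b/\tau=w(s)$. Direct integration gives
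$$\int_a^bg\,\frac{dy}y=w(s)-s=h(s)\ln(b/a).$$
If $s\ge v'$, this is at least $\gamma'\ln(b/a)$. If $s<v'$, then $q=1$ on $(a/v,\tau)$, and so
$$K\int_a^bq\,\frac{dy}y\ge K\ln(v/s)\ge\ln(\kappa/s)\ge\ln(b/a).$$

3. The rest lies in the components of $\mathbb R\setminus\mathcal X$ that contain $\eta$ or $1$. It consists of at most four intervals, on each of which the allocation is a constant $a$. There $g+Kq\ge1$ outside $(a,a/v]$, so each interval loses at most $\ln(1/v)$.

Adding the three parts proves (1). ∎

## 4. The Price of Incentive Compatibility in Large Markets

Define
$$P_{\mathcal C}(\theta)=\lim_{b\to\infty}\ \inf\{V^{\mathcal C}:\ B\ge b,\ V^{\rm FB}\ge\theta\}.$$
The infimum ranges over budgets, horizons and independent demand distributions on $[0,1]$. Our main result is that this worst case is obtained by inverting the one-stage costs.

**Theorem 1.** *For every $\alpha>0$ and $\theta\in(0,1)$, under either objective,*
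$$P_{\rm Cap}(\theta)=0,\qquad P_{\rm Lot}(\theta)=\frac{\alpha\theta}{1+\alpha-\theta},\qquad e^{-\kappa/\theta}\le P_{\rm Det}(\theta)\le\varphi_{\rm Det}(\theta).$$
*If $H\ge\kappa$, then $P_{\rm Det}(\theta)=\varphi_{\rm Det}(\theta)$.*

*The upper bounds already hold for i.i.d. demands with a continuous positive density. For the ex-post objective, all statements remain true when correlated demands are allowed.*

The lower bounds follow from a finite-budget guarantee.

**Theorem 2.** *Suppose demands are independent or the objective is ex-post. Let $B\ge3$, $V^{\rm FB}\ge\theta$ and $\varepsilon:=5\sqrt{\kappa\ln B/B}<\theta$. Then, for every horizon,*
$$V^{\mathcal C}\ge(1-1/B)\,\varphi(\theta-\varepsilon)$$
*for $(\mathcal C,\varphi)=(\mathrm{Lot},\varphi_{\rm Lot})$ and $(\mathrm{Det},\varphi_1)$. If $H\ge\kappa$, this also holds for $(\mathrm{Det},\varphi_{\rm Det})$.*

A first-best policy chooses an agent's fill rate after seeing her demand, whereas the rules of Proposition 1 need a rate fixed before her report. The next lemma shows that fixing rates in advance costs only a logarithmic amount of budget, on every sample path and for any horizon.

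**Lemma 2.** *Suppose demands are independent or the objective is ex-post. For every $R\ge1$ there are targets $m_i\in[0,1]$, each depending only on $d_1,\dots,d_{i-1}$, such that*
$$\mathrm{Val}(m)\ge V^{\rm FB}(R)-1/R\qquad\text{and}\qquad\sum_im_id_i\le R+2+2\ln R.$$

*Proof.* **Ex-post objective.** Take a policy with budget $R$ whose value is within $1/R$ of first-best. Set $m_1=1$ and $m_{i+1}=m_i\wedge\beta_i$. Then $\min_im_i\ge\min_i\beta_i$. Since $m_{i+1}d_i\le x_i$,
$$\sum_im_id_i\le R+\sum_i(m_i-m_{i+1})\le R+1.$$

**Forward objective.** By independence, $V^{\rm FB}(R)=W_1(R)$, where $W_{n+1}\equiv1$ and
$$W_i(b)=\mathbb E\max\{s\in[0,1]:\ sd_i\le b,\ s\le W_{i+1}(b-sd_i)\}.\tag{2}$$
By backward induction, each $W_i$ is continuous, nondecreasing and concave (see also Gao et al. 2026). Concavity holds because the feasible pairs $(b,s)$ form a convex set.

Let $R_1=R$, let $M_i$ be the maximizer in (2) at $b=R_i$, and put $R_{i+1}=R_i-M_id_i$. Then $\mathbb EM_1=W_1(R)$. The sequence $(M_i)$ is a submartingale, since $M_i\le W_{i+1}(R_{i+1})=\mathbb E[M_{i+1}\mid\mathcal F_i]$.

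Let $a_i=W_{i+1}(R_i)\ge M_i$, which is known before $d_i$. Let $\sigma$ be the first $i$ with $M_i\le1/R$, or $\infty$ if there is none. Define $m_i=a_i\mathbf 1_{i\le\sigma}$.

The process $N_i=(M_{i\wedge\sigma}-1/R)_+$ is a submartingale with $N_i\le m_i$. Hence
$$\mathrm{Val}(m)\ge\mathrm{Val}(N)=\mathbb EN_1\ge W_1(R)-1/R.$$

To bound the cost, fix $i<\sigma$ with $d_i>0$. Then $R_i\ge M_id_i>d_i/R$. Concavity and nonnegativity give $W_{i+1}(\lambda R_i)\ge\lambda a_i$ for $\lambda\in[0,1]$. It follows that $s=a_iR_i/(R_i+a_id_i)$ is feasible in (2). Rearranging $M_i\ge s$ yields
$$a_i-M_i\le\frac{a_iM_id_i}{R_i}\le\frac{R_i-R_{i+1}}{R_i}.$$
Since $d_i/R_i\le\min\{1/R_i,R\}$,
$$(m_i-M_i)d_i\le\int_{R_{i+1}}^{R_i}\min\{1/b,R\}\,db .$$
These integrals sum to at most $\int_0^R\min\{1/b,R\}\,db=1+2\ln R$. Finally, $\sum_iM_id_i\le R$, and stage $\sigma$ contributes at most $1$. ∎

*Proof of Theorem 2.* Let $\Delta=\sqrt{\kappa B\ln B}=\varepsilon B/5$. Since $\varepsilon<1$, we have $\Delta>5\kappa\ln B\ge\kappa+2+2\ln B$. Set $R=B-5\Delta/2=(1-\varepsilon/2)B$.

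Scaling all allocations shows that $V^{\rm FB}(R)\ge(1-\varepsilon/2)\theta$. Also $1/R\le2/B\le\varepsilon/2$. Lemma 2 therefore gives targets with
$$\mathrm{Val}(m)\ge\theta-\varepsilon,\qquad\sum_im_id_i\le B-\kappa-3\Delta/2.$$

**Step 1: The mechanism.** At stage $i$, take the rule of Proposition 1 with $v=\varphi(m_i)$, using fresh randomness. Let $X_i$ be the amount it assigns to $d_i$. Announce this rule if $B_i\ge\kappa$, and allocate nothing otherwise. The mechanism is feasible. It is IC because neither $m_i$ nor $B_i$ depends on agent $i$'s report.

**Step 2: The budget rarely runs low.** Condition on all demands. The $X_i$ are then independent and lie in $[0,\kappa]$, with means at most $m_id_i$. Their sum $S$ has mean at most $B-\kappa-3\Delta/2$ and variance at most $\kappa$ times its mean. Bernstein's inequality gives
$$\Pr(S>B-\kappa\mid d_1,\dots,d_n)\le\exp\Big(-\frac{(3\Delta/2)^2}{2\kappa B}\Big)\le\frac1B.\tag{3}$$

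**Step 3: The value.** By Lemma 1, the sequence $(\varphi(m_i))$ has a certificate $Z$, depending only on demands, with $\mathbb EZ\ge\varphi(\theta-\varepsilon)$. Let $Z'=Z\mathbf 1_{S\le B-\kappa}$. In the forward case,
$$\mathbb E[Z'\mid\mathcal F_i]\le\mathbf 1_{B_i\ge\kappa}\,\mathbb E[Z\mid d_1,\dots,d_i]\le\mathbf 1_{B_i\ge\kappa}\,\varphi(m_i)\le\beta_i.$$
Here we used that the planner's randomness is independent of demands. In the ex-post case, $Z'\le\beta_i$ directly. So $Z'$ certifies the mechanism's fill rates, and (3) gives $\mathbb EZ'\ge(1-1/B)\,\mathbb EZ$.

For the class Det, apply Step 3 to each fixed realization of the planner's randomness. Each realization defines a deterministic IC mechanism, and at least one does as well as the average. ∎

*Proof of Theorem 1.* Letting $B\to\infty$ in Theorem 2 gives the lower bounds. Indeed, $\varphi_{\rm Lot}(\theta)=\alpha\theta/(1+\alpha-\theta)$, and $c_1(v)\le\kappa/\ln(1/v)$ implies $\varphi_1(\theta)\ge e^{-\kappa/\theta}$.

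For the upper bounds, fix any $v\in(0,1)$ with $c_{\mathcal C}(v)>\theta$, and choose $\theta<t<\gamma<c_{\mathcal C}(v)$. Take $K$ and $\eta$ from Proposition 2. Let $n$ demands be i.i.d. from $F_\eta$, with mean $\mu$, and let $B=tn\mu$.

A planner who observes demands can allocate $\tfrac12(\theta+t)d_i$ while supplies last. By the law of large numbers, supplies last with probability tending to one. Thus $V^{\rm FB}\ge\theta$ for large $n$.

Under any mechanism in $\mathcal C$, the variables $x_i+K\mathbf 1_{\beta_i<v}$ lie in $[0,H+K]$ and have conditional means at least $\gamma\mu$. If $\min_i\beta_i\ge v$, their sum is at most $tn\mu$. The Azuma–Hoeffding inequality and Lemma 1(a) give
$$V^{\mathcal C}\le v+\exp\Big(-\frac{2n(\gamma-t)^2\mu^2}{(H+K)^2}\Big).$$
Let $n\to\infty$, and then take the infimum over admissible $v$. ∎

The deterministic curve has two notable features.

**Corollary 1.** *Fix $\alpha$. As $\theta\downarrow0$, $\varphi_{\rm Det}(\theta)\sim\kappa e^{-\kappa/\theta}$. As $\theta\uparrow1$:*

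- *if $\alpha>1$, then $1-\varphi_{\rm Det}(\theta)\sim\frac{2\alpha}{\alpha-1}(1-\theta)$;*
- *if $\alpha=1$, then $1-\varphi_{\rm Det}(\theta)\sim\sqrt{3(1-\theta)}$;*
- *if $\alpha<1$, then $\varphi_{\rm Det}(\theta)$ tends to a limit strictly below $1$.*

*Proof.* The equation $h(v)=\theta$ reads $v=\kappa(1-v)/(e^{\kappa(1-v)/\theta}-1)$. Concavity gives $v\le\theta$, so $v\le\kappa/(e^{\kappa/\theta-\kappa}-1)=o(\theta)$. Substituting back proves the first claim.

Near $v=1$ we have $h(1-s)=1-\frac{\alpha-1}{2\alpha}s+O(s^2)$. When $\alpha=1$, the expansion is $h(1-s)=1-s^2/3+O(s^4)$. With concavity, these give the first two cases. If $\alpha<1$, then $h>1$ just to the left of $1$, so $h$ first reaches $1$ at some $v<1$. ∎

Table 1 evaluates the formulas at the overage penalties used in the experiments of Salamat et al.

**Table 1.** Worst-case value in large markets. The deterministic entries are exact for $H\ge\kappa$ and are upper bounds otherwise.

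| $\alpha$ | Det, $\theta=0.5$ | Lot, $\theta=0.5$ | Det, $\theta=0.9$ | Lot, $\theta=0.9$ |
|---|---|---|---|---|
| 0.1 | $3.1\times10^{-9}$ | 0.083 | $5.4\times10^{-5}$ | 0.45 |
| 1 | 0.042 | 0.33 | 0.47 | 0.82 |
| 5 | 0.15 | 0.45 | 0.77 | 0.88 |

These values do not contradict those experiments. Our hard instances have many agents, with demands spread over many orders of magnitude.

## 5. Guarantees for Arbitrary Budgets

We now allow a single demand to be comparable to the whole budget, or to exceed it. The deterministic exponent is unchanged, but the guarantee of lotteries becomes quadratic.

**Theorem 3.** *For any budget, horizon, ceiling $H\ge1$ and joint demand distribution, under either objective, $V^{\rm FB}\ge\theta>0$ implies*
$$V^{\rm Det}\ge\frac{\theta^2}{\kappa+1}\,e^{-1-\kappa/\theta},\qquad V^{\rm Lot}\ge\frac{\theta^2}{16\kappa}.$$
*Conversely, for every $\theta\in(0,1/24]$ there is an instance with independent, finitely supported demands in which $V^{\rm FB}\ge\theta$ and $V^{\rm Lot}\le648\,\theta^2$.*

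Combine this with Theorem 1 and Corollary 1. For fixed $\alpha$ and $\theta\to0$, the worst case over all instances is $\exp(-\kappa/\theta+O(\log(1/\theta)))$ for Det and $\Theta(\theta^2)$ for Lot.

*Proof.* Let $Z$ certify the fill rates $\beta^{\rm FB}$ of a first-best policy, so that $\mathbb E[ZD]\le B$ by Lemma 1(c). We assume $\mathbb EZ\ge\theta$. If the supremum is not attained, use near-optimal policies and pass to the limit.

**Deterministic mechanisms.** Let $v=e^{-1-\kappa/\theta}$, and draw one menu $\mathcal X_\rho$ as in Proposition 1(c). Offer $\mathcal X_\rho\cap[0,B_i\wedge1]$ at each stage. Let $S$ be the sum of the agents' favorite points in the untruncated menu.

If $S\le B$, every agent receives that point, and all fill rates are at least $v$. Given the demands, $S$ has mean at most $\kappa D/\ln(1/v)=\kappa\theta D/(\kappa+\theta)$. Therefore
$$\Pr(S\le B)\ge\mathbb E[Z(1-S/B)]\ge\theta-\frac{\kappa\theta}{\kappa+\theta}\ge\frac{\theta^2}{\kappa+1}.$$
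Some fixed $\rho$ attains at least this probability. This bounds the ex-post value, and hence also the forward value.

**Lotteries.** Let $v=\theta/(4\kappa)$. While $B_i\ge B/2$, apply the lottery of Proposition 1(a) to the truncated report $z\wedge(B/2)$. Afterwards allocate nothing. This is IC because expected utility is concave in the lottery's input and is maximized at the true demand.

Let $S$ be the total the lotteries would allocate without stopping. Given the demands, its mean is at most $\kappa vD$. Before stopping,
$$\beta_i\ge\tfrac v2\min\{1,B/d_i\}\ge\tfrac v2\beta_i^{\rm FB}.$$
As in Step 3 of the proof of Theorem 2, $\frac v2Z\mathbf 1_{S\le B/2}$ is a certificate. Its mean is at least
$$\tfrac v2\,\mathbb E[Z(1-2S/B)]\ge\tfrac v2(\theta-2\kappa v)=\frac{\theta^2}{16\kappa}.$$

**The hard instance.** Let $k=\lfloor1/(12\theta)\rfloor$, so that $k\ge2$ and $k\ge1/(18\theta)$. Let $B=1/k$. Agents labeled $k,k-1,\dots,2$ arrive in that order. Independently, agent $j$ has the high demand $jB$ with probability $2/j$, and demand $B$ otherwise.

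Since $\mathbb ED\le3$, Markov's inequality gives $\Pr(D\le6)\ge1/2$. Serving each agent at rate $1/(6k)$ while supplies last shows that $V^{\rm FB}\ge1/(12k)\ge\theta$.

No feasible allocation exceeds any demand. So IC forces an agent's two types to receive the same expected allocation after each history. Let $a_j$ be agent $j$'s expected allocation when everyone reports $B$. Then $\sum_ja_j\le B$.

Let $\sigma$ label the first agent with high demand. Such an agent exists, since agent $2$ always has high demand, and $\Pr(\sigma=j)=2(j-1)/(k(k-1))$. Any certificate $Z'$ for the mechanism's fill rates satisfies
$$\mathbb EZ'\le\mathbb E\beta_\sigma=\sum_{j=2}^k\frac{2(j-1)}{k(k-1)}\cdot\frac{a_j}{jB}\le\frac2{k^2}\le648\,\theta^2.\qquad∎$$

## 6. The Role of Sequential Arrivals

A *simultaneous* mechanism collects all reports before allocating. We require it to be feasible for every profile, and IC for each agent given any reports of the others. Such a mechanism can avoid the exponential loss without lotteries.

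**Theorem 4.** *Consider the ex-post objective with any joint demand distribution. Suppose $V^{\rm FB}\ge\theta>0$, $H\ge\kappa$ and $B\ge64\kappa^2/\theta$. Let $\lambda=\log_2(8\kappa/\theta)$. Then some deterministic simultaneous mechanism has value at least $\theta^3/(1024\,\kappa\lambda^2)$.*

The idea is to let the other reports choose the offset of each agent's menu, in such a way that all offsets are favorable on one common event.

*Proof.* Use the geometric menus for $v=\theta/8$, whose ratio satisfies $r\le2^\lambda$. Choose a prime $p\in[\lambda,2\lambda]$, so that $r^{1/p}\le2$. For $a\in\mathbb F_p$, call $\mathcal X_{r^{a/p}}$ *menu $a$*. Define
$$\pi(d)=\lceil p\log_r(vd)\rceil\bmod p,\qquad\pi(0)=0.$$
Type $d$ takes at most $\kappa d$ from any menu. From menu $\pi(d)$ she takes between $vd$ and $2vd$.

Let $J$ be the least integer with $k:=(p^J-1)/(p-1)\ge8\kappa/\theta$. Minimality gives $p^{J-2}\le8\kappa/\theta$, so $p^J\le32\kappa\lambda^2/\theta$. Choose one nonzero vector on each of the $k$ lines through the origin of $\mathbb F_p^J$. Assign one of these vectors, $e_i$, to each agent $i$, which splits the agents into $k$ groups. Fix $\zeta\in\mathbb F_p^J$.

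**The mechanism.** Agent $i$ is *eligible* if the other reports total at most $2B/\theta$ and the other reports in her group total at most $B/(2\kappa)$. An eligible agent is offered menu $a$ if
$$\zeta+\sum_{j\ne i}\pi(d_j)e_j+ae_i=0 .$$
At most one $a$ solves this equation. Agents without an offer receive nothing. The offer does not depend on the agent's own report, so the mechanism is IC.

**Feasibility.** Put $s=\zeta+\sum_j\pi(d_j)e_j$, and suppose some agent receives an offer. An offer of menu $a$ to agent $i$ implies $s=(\pi(d_i)-a)e_i$.

If $s=0$, every offer has $a=\pi(d_i)$. The total allocated is then at most $2v(2B/\theta+1)\le B$. If $s\ne0$, all offers go to a single group. The total is then at most $\kappa(B/(2\kappa)+1)\le B$.

**Value.** A first-best certificate satisfies $\mathbb EZ\le\Pr(D\le2B/\theta)+\theta/2$, by Lemma 1(c). Hence $\Pr(D\le2B/\theta)\ge\theta/2$.

Draw $\zeta$ and the $e_i$ uniformly and independently. Fix demands with $D\le2B/\theta$. Each group total has mean at most $B/(4\kappa)$ and variance at most $D/k$. By Chebyshev's inequality and a union bound, all agents are eligible with probability at least $1-32\kappa^2/(\theta B)\ge1/2$.

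Given the demands and groups, $s=0$ with probability $p^{-J}$. When all agents are eligible and $s=0$, every fill rate is at least $v$. The average value is thus at least
$$v\cdot\frac\theta2\cdot\frac12\cdot p^{-J}\ge\frac{\theta^3}{1024\,\kappa\lambda^2}.$$
Some fixed choice of $\zeta$ and $(e_i)$ does at least as well. ∎

## 7. Conclusion

In large markets with independent demands, the worst-case price of truthful reporting is set by the cost of guaranteeing one agent a fill rate. Caps can lose the entire first-best value. Menus with gaps restore a positive guarantee, but it is exponentially small under scarcity. A two-point lottery retains at least a fraction $\alpha/(1+\alpha)$ of the first-best value, and no IC mechanism has a better worst-case curve.

Three questions remain open:

- the exact deterministic curve when $H<\kappa$, which Theorem 1 determines within a factor $\kappa+o(1)$ as $\theta\to0$;
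- the large-market curves for the forward objective with correlated demands;
- the exact curves for small budgets, where Theorem 3 gives the exponent for menus and the order for lotteries.
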